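\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bg}{{\bf g}}
\newcommand{\bn}{{\bf n}}
\newcommand{\bt}{{\bf t}}
\newcommand{\bw}{{\bf w}}
\newcommand{\by}{{\bf y}}
\newcommand{\bG}{{\bf G}}
\newcommand{\bL}{{\bf L}}
\newcommand{\bP}{{\bf P}}
\newcommand{\bU}{{\bf U}}
\newcommand{\bV}{{\bf V}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bY}{{\bf Y}}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\bep}{\boldsymbol{\epsilon}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bga}{\boldsymbol{\gamma}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bell}{\boldsymbol{\ell}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}}
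\newcommand{\pf}{\noindent\underline{proof.} }
\newcommand{\rem}{\medskip\noindent\underline{Remark.} }
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{On the best accuracy attainable in estimating the condensed density of a Gaussian pencil from a single realization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

The estimation of the condensed density of the generalized eigenvalues of a large $p\times p$ Gaussian pencil from one realization is studied. The error is the expected Wasserstein distance on the Riemann sphere, in the worst case over a class of pencils. If the mean is arbitrary and the covariance has condition number at most $\kappa\le p^2$, the smallest possible error is shown to be of exact order $\kappa^{1/4}p^{-1/2}$. For regular pencils with independent columns it is of exact order $p^{-1/4}$. For Hankel pencils in white noise, with peak signal-to-noise ratio at most $e^\Lambda$ and $\log^2p\le\Lambda\le p$, it is $\sqrt\Lambda/p$ up to a factor $\log p$. The lower bounds come from explicit examples, and the upper bounds are attained by the unsmoothed eigenvalues. The first upper bound rests on an exact formula for the expected log-determinant of a matrix perturbed by complex Gaussian white noise.

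\medskip
{\it Key words:} random pencils, random determinants, logarithmic potentials, minimax lower bounds, Wasserstein distance

\section*{Introduction}

Let $\bG(z)=\bG_1-z\bG_0$ be a $p\times p$ complex pencil such that the $4p^2$ real and imaginary parts of the elements of $\bG_0,\bG_1$ are jointly Gaussian. Bold letters are reserved for random objects. The pencil is always assumed to be regular, i.e. $\bP(z)=\det\bG(z)$ is almost surely not the zero polynomial. It then has $p$ generalized eigenvalues $\bxi_1,\dots,\bxi_p$ on the Riemann sphere. Their counting measure and their condensed density \cite{ham}, regarded here as a probability measure, are
$$\bnu=\frac1p\sum_{j=1}^p\delta_{\bxi_j},\qquad h=E[\bnu].$$
One has $h=\frac1{4\pi}\Delta u$ in $\C$, where $u(z)=\frac1pE\log|\bP(z)|^2$. The basic example is the Hankel pencil
\begin{equation}\label{hankel}
\bG_0=[\ba_{i+j}]_{i,j=0}^{p-1},\qquad \bG_1=[\ba_{i+j+1}]_{i,j=0}^{p-1},\qquad \ba_k=s_k+\bep_k,
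\end{equation}
where $0\le k<n=2p$, $s_k\in\C$, and the $\bep_k$ are independent centered circular Gaussian variables of variance $\sigma^2>0$. Its condensed density is used to recover complex exponentials from noisy samples.

In applications the pencil is observed once, so the expectation defining $h$ is not available. Estimates of $h$ based on artificial perturbations of the data and on diffusion kernels were proposed in \cite{bar08} and \cite{barker}. In \cite{bar}, Barone approximated by gamma laws the squared diagonal elements of the triangular factor in the $QR$ factorization of a general Gaussian pencil. He deduced a closed form approximation of $h$ and, in the Hankel case, a smooth estimate which needs only one realization. We ask how far this program can be pushed: what is the smallest error that any estimate based on one realization can guarantee?

Since $h$ can have arbitrarily narrow peaks, we measure the error by the Wasserstein distance
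$$W(h',h)=\sup\Big\{\int f\,d(h'-h):\ f\mbox{ is 1-Lipschitz on the unit sphere}\Big\}.$$
An estimator $\hat{\bf h}$ is a signed measure of total mass one which is a measurable function of $(\bG_0,\bG_1)$. The minimax risk of a class $\mathcal P$ of Gaussian pencils is
$$\mathcal R(\mathcal P)=\inf_{\hat{\bf h}}\ \sup_{\mathcal P}\ E\,W(\hat{\bf h},h).$$
Three classes are considered:
\begin{itemize}
\item $\mathcal G_p(\kappa)$: the mean is arbitrary, and the covariance of the $4p^2$ real coordinates is nonsingular with condition number at most $\kappa$;
\item $\mathcal I_p$: the $p$ pairs formed by the $k$-th columns of $\bG_0$ and $\bG_1$ are independent, with arbitrary means and arbitrary, possibly singular, covariances;
\item $\mathcal H_p(\Lambda)$: the pencils (\ref{hankel}) with $\max_k|s_k|\le\sigma e^\Lambda$, where $0\le\Lambda\le\infty$.
\end{itemize}
It will be proved that, for large $p$ and with absolute constants $c,C>0$,
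$$\begin{array}{rcccll}
c\,\kappa^{1/4}p^{-1/2}&\le&\mathcal R(\mathcal G_p(\kappa))&\le&C\kappa^{1/4}p^{-1/2},&\quad 1\le\kappa\le p^2,\\[3pt]
c\,p^{-1/4}&\le&\mathcal R(\mathcal I_p)&\le&Cp^{-1/4},&\\[3pt]
c\sqrt\Lambda/p&\le&\mathcal R(\mathcal H_p(\Lambda))&\le&C\sqrt\Lambda\,(\log p)/p,&\quad\log^2p\le\Lambda\le p.
\end{array}$$
Each lower bound holds even if the covariance is known and the mean is known to take one of two values. Each upper bound is attained by $\hat{\bf h}=\bnu$. Hence, in the worst case, smoothing can gain at most a constant factor in the first two classes and a logarithmic one in the third. Moreover uniformly consistent estimation over $\mathcal G_p(\kappa)$ is possible if and only if $\kappa=o(p^2)$.

The logarithmic gap in the Hankel case is left open. The Hankel examples use $p$ exponentials, so they give no lower bound for signals with few components. All the statements concern $h$ as a measure, not the position of its local maxima.

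The closest earlier results concern ordinary eigenvalues of matrices with centered i.i.d. elements. Jalowy \cite{jal} proved that the Wasserstein distance to the circular law is of order $p^{-1/2}$ for complex Gaussian elements, and $O(p^{-1/2+\varepsilon})$ under moment assumptions. For independent uniform points the order is $\sqrt{\log p/p}$ \cite{akt}. Sub-Poissonian variance bounds for i.i.d. matrices can be found in \cite{lr,per} and their references. Here the rate $p^{-1/2}$, for the spherical distance to the expected measure, is obtained for a complex Gaussian matrix plus an arbitrary deterministic one, with no condition on the norm or on the spectrum of the latter. We are not aware of earlier bounds of this strength which are uniform in the mean, nor of minimax lower bounds for $h$ from one realization. Exact integral representations for such deformed matrices are given in \cite{gg,fy}, and approximations of their log-determinant in \cite{vz}. Our exact formula is a finite dimensional counterpart of the formula for the Fuglede--Kadison determinant of a deformed circular operator \cite{zh}.

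Section 1 contains the reductions which are common to the three classes. The exact formula is derived in Section 2 and applied to $\mathcal G_p(\kappa)$ in Section 3. Independent columns are treated in Section 4. Hankel pencils, and the smooth estimate of \cite{bar}, are treated in Section 5.

\section{Preliminaries}

The letters $c,C$ denote positive absolute constants which may change from line to line. A complex variable is called standard if it has density $\pi^{-1}e^{-|z|^2}$, and a matrix is called standard if its elements are independent and standard. The superscript $H$ stands for the conjugate transpose.

Two classical inequalities will be used \cite[ch.3]{blm}. By the Efron--Stein inequality, the variance of a square integrable function of independent vectors is at most the sum of its expected conditional variances, each taken with all vectors but one fixed. By the Poincar\'e inequality, $\Var\,g({\bf x})\le\|\Sigma\|\,E\|\nabla g({\bf x})\|^2$ if $g$ is smooth and Lipschitz and ${\bf x}$ is Gaussian with covariance $\Sigma$.

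Let us write $\bL(\varphi)=\sum_j\varphi(\bxi_j)$. For real $\varphi\in C_c^\infty(\C)$ we have
\begin{equation}\label{green}
\bL(\varphi)=\frac1{4\pi}\int_\C\Delta\varphi(z)\,\log|\bP(z)|^2\,dz,
\end{equation}
where $dz$ is the area element.

The upper bounds rest on a smooth version of the usual dyadic estimate of $W$ (see e.g. \cite{fg}). For $m\ge1$ let $\{z_{m,i}\}$ be a maximal $2^{-m-1}$-separated subset of the sphere. Let $\{\chi_{m,i}\}$ be a smooth nonnegative partition of unity, with $\chi_{m,i}$ supported in the cap of center $z_{m,i}$ and radius $2^{-m}$, and with derivatives of order $r\le2$ bounded by $C2^{rm}$. For $m=0$ we take one point and the function $1$. Let $\mathcal F_m$, $m\ge0$, be the family of the nonzero products $\chi_{m,i}\chi_{m+1,i'}$. It is a partition of unity with at most $C4^m$ members, whose supports have bounded overlap, and
\begin{equation}\label{bump}
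\|\Delta\varphi\|_{L_1}+\|\nabla\varphi\|_{L_2}\le C,\qquad\varphi\in\mathcal F_m.
\end{equation}
Both norms are conformally invariant, so they can be computed in the variable $z$ or $1/z$.

\begin{lemma}\label{multi}
For every integer $m_0\ge0$,
$$E\,W(\bnu,h)\le C2^{-m_0}+\frac Cp\sum_{m<m_0}2^{-m}\sum_{\varphi\in\mathcal F_m}E|\bL(\varphi)-E\bL(\varphi)|.$$
In particular, if $E|\bL(\varphi)-E\bL(\varphi)|\le K$ for all $m$ and all $\varphi\in\mathcal F_m$, then $E\,W(\bnu,h)\le C\sqrt{K/p}$.
\end{lemma}

\pf Let $f$ be 1-Lipschitz and $f_m=\sum_if(z_{m,i})\chi_{m,i}$. Then $f_0$ is constant, $|f-f_m|\le C2^{-m}$, and
$$f_{m+1}-f_m=\sum_{i,i'}[f(z_{m+1,i'})-f(z_{m,i})]\,\chi_{m,i}\chi_{m+1,i'}.$$
The coefficient of each nonzero product is at most $C2^{-m}$ in modulus. Integration against $\bnu-h$ gives the first claim. The second is trivial if $K>p$, and otherwise follows by taking $2^{m_0}$ of order $\sqrt{p/K}$. $\Box$

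\medskip
Each $\varphi\in\mathcal F_m$ is supported in a cap of radius at most $1/2$, hence in $|z|\le2$ or in $|1/z|\le2$. Exchanging $\bG_0$ and $\bG_1$, or reversing the data in (\ref{hankel}), inverts the eigenvalues and preserves our classes. When bounding the fluctuations of $\bL(\varphi)$ we may therefore assume that $\varphi$ is supported in $|z|\le2$.

The lower bounds use Le Cam's two-point method \cite[ch.2]{tsy}.

\begin{lemma}\label{two}
Let $\mathcal P$ contain two pencils with the same covariance, whose means are at Mahalanobis distance at most $\Theta$. Let $E_0,E_1$ be the corresponding expectations. Then, for every nonconstant Lipschitz function $f$,
$$\mathcal R(\mathcal P)\ge c(\Theta)\,\frac{|E_0\bL(f)-E_1\bL(f)|}{p\,\mathrm{Lip}(f)},$$
where $c(\Theta)>0$ depends only on $\Theta$.
\end{lemma}

\pf The minimum of the two laws has mass at least $2c(\Theta)$, where $c(\Theta)$ is the probability that a real $N(0,1)$ variable exceeds $\Theta/2$. It is enough to integrate $W(\hat{\bf h},h_0)+W(\hat{\bf h},h_1)\ge W(h_0,h_1)$ against this minimum. $\Box$

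\medskip
All our examples are built from two polynomials which dominate each other alternately on many concentric circles. A single scalar multiplying one of them then moves many zeros at once. Given integers $N\ge1$ and $\lambda\ge3$, let us set
$$\delta=\frac1{2N},\qquad q=2N\lambda,\qquad D=2Nq=4\lambda N^2,\qquad t_j=-2+j\delta\quad(0\le j\le2N).$$
The circle $|z|=e^{t_j}$ is called even or odd according to the parity of $j$. Let
$$A(z)=\prod_{j\ \rm odd}(z^{2q}-e^{2qt_j}),\qquad B(z)=e^{-q-\lambda/2}z^q\prod_{j\ {\rm even},\ 0<j<2N}(z^{2q}-e^{2qt_j}),$$
which have degrees $D$ and $D-q$. From now on $f$ denotes the function
$$f(z)=\sum_{j\ \rm odd}\big(\delta-\big|\log|z|-t_j\big|\big)_+ .$$
It satisfies $0\le f\le\delta$ and $\mathrm{Lip}(f)\le C$, and it vanishes outside $e^{-2}\le|z|\le e^{-1}$. For a nonzero polynomial $P$ let $J_P(t)$ be the mean of $\log|P|$ on $|z|=e^t$. Jensen's formula gives
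\begin{equation}\label{jensen}
\sum_{P(\xi)=0}f(\xi)=\sum_{j\ \rm odd}[J_P(t_{j-1})-2J_P(t_j)+J_P(t_{j+1})].
\end{equation}

\begin{lemma}\label{rings}
(i) On the even circles $0<|A|$ and $|B|\le8e^{-\lambda/2}|A|$. On the odd circles the same holds with $A$ and $B$ exchanged.

(ii) Let $\ell$ be real. Suppose that $\log|P/A|$ on the even circles and $\log|P/B|-\ell$ on the odd circles differ by at most $K$ from one and the same affine function of $\log|z|$. Then
$$\Big|\sum_{P(\xi)=0}f(\xi)-N(\lambda-2\ell)\Big|\le4KN.$$

(iii) At the zeros of $A$, both $|A'|$ and $|B|$ are at least $\frac12e^{-2D}$. For $|z|\ge e^{-1}$, both $|A|$ and $|B|$ are at least $\frac12e^{-2D}$.
\end{lemma}

\pf We have $J_A(t)=2q\sum_{j\ \rm odd}\max(t,t_j)\ge-2D$, and a similar formula for $J_B$. The difference $J_B-J_A$ equals $-\lambda/2$ at $t_{2N}=-1$, and it has slope $q,-q,q,\dots,-q$ on the successive intervals $[t_j,t_{j+1}]$. As $q\delta=\lambda$, it equals $-\lambda/2$ at the even $t_j$ and $\lambda/2$ at the odd ones.

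On $|z|=e^t$ the quantity $|A|e^{-J_A(t)}$ is a product of factors lying between $1-e^{-2q|t-t_j|}$ and $1+e^{-2q|t-t_j|}$, with $j$ odd. The exponentials with $|t-t_j|\ge\delta/2$ add up to at most $2e^{-\lambda}/(1-e^{-4\lambda})<1/4$, and there is at most one other. Hence $|A|\le4e^{J_A(t)}$ always, and $|A|\ge\frac12e^{J_A(t)}$ if $t$ is at distance at least $\delta/2$ from the odd $t_j$. The same holds for $B$ and the even $t_j$, $0<j<2N$. This proves (i).

At a zero of $A$ on the $j$-th circle the same product estimate gives $|A'|\ge qe^{J_A(t_j)}$. Since $J_B(t)\ge J_B(t_1)\ge-2D$ for $t\ge t_1$, (iii) follows. Finally, for odd $j$,
$$J_A(t_{j-1})-2J_B(t_j)+J_A(t_{j+1})=2q\delta-\lambda=\lambda,$$
so (ii) follows from (\ref{jensen}). $\Box$

\section{Exact form of the logarithmic potential for white noise}

Let $\bZ$ be a standard $p\times p$ matrix and
$$F(M)=E\log|\det(M+\bZ)|^2,\qquad M\in\C^{p\times p}.$$
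Being a Gaussian convolution of $\log|\det|^2$, the function $F$ is smooth and plurisubharmonic. By unitary invariance it depends only on the eigenvalues $x_1,\dots,x_p$ of $M^HM$. We also write it as $F(x)$, and we put $F_i=\partial F/\partial x_i$.

\begin{theorem}\label{exact}
If $\bet_1,\dots,\bet_p$ are independent exponential variables of mean one, then
$$F(M)=E\,\max_{t\ge0}\Big[\sum_{l=1}^p\bet_l\log(x_l+t)-t\Big].$$
\end{theorem}

\pf By continuity we can take $M=\diag(\sqrt{x_l})$ with all $x_l>0$.

We first compute the law of a null vector, by a calculation akin to those in \cite{fy}. Let $M'$ be the $(m+1)\times m$ matrix obtained by appending a zero row to $\diag(\sqrt{x_1},\dots,\sqrt{x_m})$. Let $\bY$ be $M'$ plus a standard matrix, let $\bn$ be a unit vector orthogonal to the columns of $\bY$, and let $V=V(\bn)$ be an isometry of $\C^m$ onto $\bn^\perp$.

If the mean is replaced by zero, $\bn$ is uniform up to a phase. In that case, given $\bn$, the matrix $V^H\bY$ has density $|\det(\cdot)|^2/m!$ with respect to the standard law. Indeed its unitary polar factor is uniform, and $\det/m!$ is the ratio of the complex Wishart densities with $m+1$ and $m$ degrees of freedom. We now multiply by the likelihood ratio $\exp(2\Re\,\tr\,M'^H\bY-\tr\,M'^HM')$ and complete the square. The density of $\bn$ with respect to the uniform law turns out to be
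$$\frac1{m!}\,e^{-\|M'^Hn\|^2}\,E|\det(V^HM'+\bZ_m)|^2,$$
where $\bZ_m$ is a standard $m\times m$ matrix. For every $m\times m$ matrix $X$, expansion in minors gives
$$E|\det(X+\bZ_m)|^2=\int_0^\infty e^{-t}\det(X^HX+tI)\,dt.$$
For $X=V^HM'$ we have $X^HX=\diag(x_l)-vv^H$, where $v=M'^Hn$. Under the uniform law the vector $u=(|n_1|^2,\dots,|n_m|^2)$ has density $m!$ on the simplex $\mathcal S_m=\{u_l\ge0,\ \sum u_l\le1\}$. Its actual density is therefore
\begin{equation}\label{dens}
e^{-\sum x_lu_l}\int_0^\infty e^{-t}Q(t,u)\,dt,
\end{equation}
where
$$Q(t,u)=\det(\diag(x_l+t)-vv^H)=\prod_l(x_l+t)\Big(1-\sum_l\frac{x_lu_l}{x_l+t}\Big).$$

Let us now condition $M+\bZ$ on all its columns but the $i$-th, and let $\bn$ be their unit normal. The distance of the $i$-th column from their span is distributed as $\big|\sqrt{x_i}|\bn_i|+\bg\big|$ with $\bg$ standard. Averaging over the phase of $\bg$ one finds
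\begin{equation}\label{scalar}
\frac{d}{dy}E\log|\sqrt y+\bg|^2=\frac{d}{dy}E\log\max(y,|\bg|^2)=\frac{1-e^{-y}}y .
\end{equation}
Since $|\bn_i|^2=1-\sum_{l\ne i}|\bn_l|^2$, formula (\ref{dens}) with $m=p-1$ gives
$$F_i=E\int_0^{|\bn_i|^2}e^{-x_iu_i}du_i=\int_{\mathcal S_p}e^{-\sum x_lu_l}\int_0^\infty e^{-t}Q_i(t,u)\,dt\,du .$$
Here $Q$ is formed with all the $p$ indices and $Q_i$ without the index $i$. The $Q_i$ are the principal minors of order $p-1$ of the matrix defining $Q$, so $\sum_iQ_i=\partial Q/\partial t$. We integrate by parts in $t$ and use the fact that (\ref{dens}) with $m=p$ has total mass one:
$$\sum_iF_i=1-\int_{\mathcal S_p}\Big(1-\sum_lu_l\Big)\prod_lx_le^{-x_lu_l}\,du=E\min\Big(1,\sum_l\frac{\bet_l}{x_l}\Big).$$

Let $\bV_t=\sum_l\bet_l/(x_l+t)$. Applying the last identity at the point $(x_l+t)_l$ we get
$$\frac d{dt}\Big[F(x_1+t,\dots,x_p+t)-\sum_l\log(x_l+t)\Big]=-E(\bV_t-1)_+ .$$
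The bracket is nonnegative by plurisubharmonicity. It is at most $p\log(1+p/t)$ by the inequalities of Hadamard and Jensen, so it vanishes as $t\to\infty$. Hence
$$F(x)=\sum_l\log x_l+E\int_0^\infty(\bV_t-1)_+\,dt.$$
As $\bV_t$ decreases, the last integral equals $\max_{t\ge0}\int_0^t(\bV_r-1)\,dr$, and the claim follows. $\Box$

\medskip
By scaling, for every $s>0$,
\begin{equation}\label{scaled}
E\log|\det(M+\sqrt s\,\bZ)|^2=E\,\max_{t\ge0}\Big[\sum_l\bet_l\log(x_l+t)-\frac ts\Big].
\end{equation}
If all elements of $\bG_0,\bG_1$ are independent and circular with variance $\sigma^2$, this gives $p\,u(z)$ exactly, with $M=E[\bG(z)]$ and $s=\sigma^2(1+|z|^2)$.

The formula yields bounds on the derivatives of $F$ which depend neither on $p$ nor on $M$. Let $\partial F$ be the vector of the derivatives $\partial F/\partial M_{ij}$. Let $\mathcal Q$ be the positive semidefinite matrix of the derivatives $\partial^2F/\partial M_{ij}\partial\overline{M}_{kl}$, and let $\tau=\tr\,\mathcal Q$.

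\begin{lemma}\label{deriv}
For every $M$, the Euclidean norm of $\partial F$ and the operator norm of $\mathcal Q$ satisfy
$$\|\partial F\|\le1,\qquad\|\mathcal Q\|\le10\,\omega(\tau),\quad\mbox{where }\ \omega(\tau)=\min(\tau,\tau^{-1/2}).$$
\end{lemma}

\pf By invariance and continuity we can again take $M=\diag(\sqrt{x_l})$, $x_l>0$. Let $\bt$ be the maximizer in Theorem \ref{exact}. It is the root of $\bV_t=1$ if $\bV_0>1$, and zero otherwise. It is 1-Lipschitz in each $x_l$ and at most $\sum\bet_l$, which justifies the differentiations under the expectation made below. Let $\bw_l=\bet_l/(x_l+\bt)$, so that $\sum_l\bw_l\le1$.

Differentiating the maximum we find $F_i=E\bw_i$. Hence $x_iF_i\le1$ and $\sum F_i\le1$. Conjugation by a diagonal unitary matrix preserves $F$ and fixes $M$, so the off-diagonal first derivatives vanish. Therefore $\|\partial F\|^2=\sum x_iF_i^2\le1$. By the heat equation, $\tau$ is the derivative of (\ref{scaled}) at $s=1$, that is
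$$\tau=E\bt .$$

Next we prove that
\begin{equation}\label{Qw}
\|\mathcal Q\|\le2E\max_l\bw_l .
\end{equation}
The same symmetry shows that $\mathcal Q$ splits into one scalar $\mathcal Q_{ij}$ for each off-diagonal position $(i,j)$ and one $p\times p$ block for the diagonal positions.

Let $\bn$ be the unit normal to the columns of $M+\bZ$ other than the $j$-th; its law does not depend on $x_j$. Since $\partial_y\bar\partial_yE\log|y+\bg|^2=e^{-|y|^2}$, we have $\mathcal Q_{ij}=E[|\bn_i|^2e^{-x_j|\bn_j|^2}]$. This is largest when $x_j=0$. In that case putting $\zeta$ in position $(i,j)$ only changes $x_i$ into $x_i+|\zeta|^2$, so $\mathcal Q_{ij}=F_i=E\bw_i$ there. Lowering $x_j$ raises $\bt$ and lowers $\bw_i$. Thus $\mathcal Q_{ij}\le E\bw_i$ also at the original point.

The diagonal block has elements $\delta_{ij}F_i+\sqrt{x_ix_j}\,\partial F_i/\partial x_j$. With ${\bf b}_l=\bw_l/(x_l+\bt)$, implicit differentiation of $\bV_\bt=1$ gives
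$$\frac{\partial F_i}{\partial x_j}=E\Big[-\delta_{ij}{\bf b}_i+1_{\{\bt>0\}}\frac{{\bf b}_i{\bf b}_j}{\sum_l{\bf b}_l}\Big].$$
The first term contributes a negative semidefinite matrix to the block. The second contributes the mean of a rank one matrix of norm at most $\sum x_l{\bf b}_l^2/\sum{\bf b}_l\le\max\bw_l$. This proves (\ref{Qw}).

It remains to compare $E\max\bw_l$ with $E\bt$. Let $\mu(t)=E\bV_t$, and notice that $\Var\,\bV_t=-\mu'(t)\le\mu(t)/t$. Let $T>1$ solve $\mu(T)=1-T^{-1/2}$. By Chebyshev's inequality,
$$\tau\le T+\int_T^\infty Prob(\bV_t>1)\,dt\le T+\int_T^\infty\frac{-\mu'(t)}{(1-\mu(t))^2}\,dt\le T+\sqrt T\le2T.$$
Moreover
$$\max_l\bw_l\le(1-\bV_T)_++\max_l\frac{\bet_l}{x_l+T}.$$
This is obvious if $\bt\ge T$. Otherwise the differences $\bw_l-\bet_l/(x_l+T)$ are nonnegative and their sum is at most $1-\bV_T$. The first term on the right has mean at most $2T^{-1/2}$. The second has mean at most $(2\sum(x_l+T)^{-2})^{1/2}\le\sqrt2\,T^{-1/2}$. Therefore $\|\mathcal Q\|\le2(2+\sqrt2)T^{-1/2}\le10\,\tau^{-1/2}$. Finally $\|\mathcal Q\|\le\tau$ because $\mathcal Q$ is positive semidefinite. $\Box$

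\section{The optimal rate for a nonsingular covariance}

We show first that the variance of a smooth count of eigenvalues grows at most like the square root of their expected number, whatever the mean of the pencil.

\begin{theorem}\label{var}
For every pencil in $\mathcal G_p(\kappa)$ and every real $\varphi\in C_c^\infty(\C)$,
$$\Var\,\bL(\varphi)\le C\kappa\|\Delta\varphi\|_{L_1}^2+C\|\Delta\varphi\|_{L_1}\|\nabla\varphi\|_{L_2}\sqrt{p\,h(\mathrm{supp}\,\varphi)}.$$
\end{theorem}

\pf We rescale the pencil so that the real covariance lies between $I/2$ and $\kappa I/2$. Let $s_j=2^{-j}$. The pair $(\bG_0,\bG_1)$ can then be realized as the limit of
$$\bY^{(j)}=\bY^{(0)}+\sum_{i=1}^j\sqrt{s_i}\,\bZ^{(i)}.$$
Here $\bY^{(0)}$ is Gaussian with covariance at most $\kappa I/2$, each $\bZ^{(i)}$ is a pair of standard matrices, and all of these are independent. After step $j$, white noise of variance $s_j$ remains to be added.

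For a deterministic pair $Y=(Y_0,Y_1)$ and $s>0$ let us define
\begin{eqnarray*}
\Phi_s(z,Y)&=&E\log|\det[(Y_1+\sqrt s\,\bZ_1)-z(Y_0+\sqrt s\,\bZ_0)]|^2\\
&=&p\log[s(1+|z|^2)]+F\Big(\frac{Y_1-zY_0}{\sqrt{s(1+|z|^2)}}\Big).
\end{eqnarray*}
This function is smooth, and by the first expression it is plurisubharmonic jointly in $(z,Y)$. Since $F$ is a Gaussian convolution of a rescaled copy of itself, which is Lipschitz, its derivatives of every positive order are bounded. We can therefore differentiate under the expectations which follow. By (\ref{green}), the conditional mean of $\bL(\varphi)$ after step $j$ is $L_{s_j}(\bY^{(j)})$, where
$$L_s(Y)=\frac1\pi\int\partial_z\bar\partial_z\varphi\ \Phi_s(z,Y)\,dz=-\frac1\pi\int\partial_z\varphi\ \bar\partial_z\Phi_s(z,Y)\,dz.$$

Let $\rho_s=\partial_z\bar\partial_z\Phi_s\ge0$, and let $\tau_s$ be $s$ times the trace of the complex Hessian of $\Phi_s$ in $Y$. The map $Y\mapsto(Y_1-zY_0)/\sqrt{1+|z|^2}$ is complex linear and has orthonormal rows. By Lemma \ref{deriv}, $\|\partial_Y\Phi_s\|\le s^{-1/2}$, and the complex Hessian in $Y$ has norm at most $10\,\omega(\tau_s)/s$. The full complex Hessian in $(z,Y)$ is positive semidefinite, so the Cauchy--Schwarz inequality gives
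$$\|\bar\partial_z\partial_Y\Phi_s\|^2\le10\,\rho_s\,\omega(\tau_s)/s.$$
The two expressions of $L_s$ thus yield
\begin{equation}\label{twob}
\sqrt s\,\|\partial_YL_s\|\le C\|\Delta\varphi\|_{L_1},\qquad\sqrt s\,\|\partial_YL_s\|\le C\int|\nabla\varphi|\sqrt{\rho_s\,\omega(\tau_s)}\,dz.
\end{equation}
Let $\brho_j(z),\btau_j(z)$ be the values of $\rho_{s_j},\tau_{s_j}$ at $(z,\bY^{(j)})$. The martingale $L_{s_j}(\bY^{(j)})$ is bounded and converges to $\bL(\varphi)$. We apply the Poincar\'e inequality to its initial value, using the first bound in (\ref{twob}). We then apply it to each increment, using the product of the two bounds. This gives
\begin{equation}\label{mart}
\Var\,\bL(\varphi)\le C\kappa\|\Delta\varphi\|_{L_1}^2+C\|\Delta\varphi\|_{L_1}\int|\nabla\varphi|\sum_{j\ge1}E\sqrt{\brho_j\,\omega(\btau_j)}\,dz.
\end{equation}

To sum the series, fix $z$ and differentiate the identity
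$$\Phi_{s_j}(z,Y)=E\,\Phi_{s_{j+1}}(z,Y+\sqrt{s_{j+1}}\,\bZ^{(j+1)}).$$
We find that the conditional means of $\brho_{j+1}$ and $\btau_{j+1}$ after step $j$ are $\brho_j$ and $\btau_j/2$. The function $\psi(\tau)=\tau^{1/4}/(1+\tau^{1/4})$ is concave and bounded by one, and
$$\sqrt{\psi(\tau)}-\sqrt{\psi(\tau/2)}\ge c\min(\tau^{1/8},\tau^{-1/4})\ge c\sqrt{\omega(\tau)}.$$
By the conditional Cauchy--Schwarz and Jensen inequalities,
$$E\sqrt{\brho_{j+1}\psi(\btau_{j+1})}\le E\sqrt{\brho_j\psi(\btau_j/2)}\le E\sqrt{\brho_j\psi(\btau_j)}-c\,E\sqrt{\brho_j\,\omega(\btau_j)}.$$
Summing over $j$, the series in (\ref{mart}) is at most $C\sqrt{E\brho_0(z)}$. But $E\brho_0(z)/(\pi p)$ is the density of $h$, so the Cauchy--Schwarz inequality in $z$ completes the proof. $\Box$

\medskip
The main result follows.

\begin{theorem}\label{main}
For $p\ge80$ and $1\le\kappa\le p^2$,
$$c\,\kappa^{1/4}p^{-1/2}\le\mathcal R(\mathcal G_p(\kappa))\le\sup_{\mathcal G_p(\kappa)}E\,W(\bnu,h)\le C\kappa^{1/4}p^{-1/2}.$$
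\end{theorem}

\pf {\it Upper bound.} For $\varphi\in\mathcal F_m$ let $n_\varphi=p\,h(\mathrm{supp}\,\varphi)$. By Theorem \ref{var} and (\ref{bump}), the standard deviation of $\bL(\varphi)$ is at most $C(\sqrt\kappa+n_\varphi^{1/4})$. By bounded overlap $\sum_{\mathcal F_m}n_\varphi\le Cp$, and H\"older's inequality gives $\sum_{\mathcal F_m}n_\varphi^{1/4}\le C2^{3m/2}p^{1/4}$. Lemma \ref{multi} now yields
$$E\,W(\bnu,h)\le C\big(2^{-m_0}+2^{m_0}\sqrt\kappa/p+2^{m_0/2}p^{-3/4}\big).$$
We take $2^{m_0}$ of order $p^{1/2}\kappa^{-1/4}$.

{\it Lower bound.} In the construction of Section 1 let us take
$$\lambda=10,\qquad k=\max(1,\lfloor\sqrt\kappa/80\rfloor),\qquad N=\lfloor\sqrt{p/(80k)}\rfloor\ge1,\qquad d=D+1.$$
Then $k^2\le\kappa$ and $kd\le p$. We complete $A,B$ to a basis $A,B,v_3,\dots,v_d$ of the polynomials of degree at most $D$. For $\varepsilon>0$ we write
$$(A,B,\varepsilon v_3,\dots,\varepsilon v_d)^T=V(1,z,\dots,z^D)^T$$
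with $V$ invertible. Let $K_0(z)$ be the $D\times d$ pencil with rows $e_{i+1}^T-ze_i^T$, the $e_i$ being the coordinate vectors, and let $K(z)=K_0(z)V^{-1}$. For all $k\times k$ matrices $Y_1,\dots,Y_d$,
\begin{equation}\label{kron}
\det\left[\begin{array}{c}K(z)\otimes I_k\\ Y_1\ \cdots\ Y_d\end{array}\right]=\pm(\det V)^{-k}\det\Big(AY_1+BY_2+\varepsilon\sum_{i\ge3}v_iY_i\Big).
\end{equation}
To see this, multiply on the right by $V\otimes I_k$ and add $z^{i-1}$ times the $i$-th block column to the first, for $i=2,\dots,d$.

For $R>0$ and $\theta\in\{0,10\}$ let us consider the pencil
$$\bG(z)=\left[\begin{array}{cc}R\,K(z)\otimes I_k&0\\ \bga\,e_2^T\otimes I_k&0\\0&R\,I_{p-kd}\end{array}\right]+\bZ_1-z\bZ_0,\qquad\bga=\theta\sqrt k+\sqrt{k-1/k}\ \bg,$$
where $\bZ_0,\bZ_1,\bg$ are independent and standard. The complex covariance has the eigenvalue $1+k(k-1/k)=k^2$ in the direction multiplying $\bga$, and the eigenvalue $1$ on the orthogonal complement. Hence both pencils belong to $\mathcal G_p(\kappa)$. Their means differ by a vector of length $10k$ in that direction, so their Mahalanobis distance is an absolute constant.

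We divide by $R$ the rows in which $R$ appears, let $R\to\infty$, and then let $\varepsilon\to0$. By (\ref{kron}), up to constant factors, the determinant tends to
$$\bP_*(z)=\det[A(z)\bY_1(z)+B(z)\bY_2(z)+\bga B(z)I_k],$$
where $\bY_1(z),\bY_2(z)$ are disjoint $k\times k$ blocks of $\bZ_1-z\bZ_0$. Both limiting polynomials are almost surely nonzero. By Hurwitz's theorem and bounded convergence, $E\bL(f)$ tends to the corresponding quantity for the zeros of $\bP_*$. It is therefore enough to study $\bP_*$.

Let $s=(|A|^2+|B|^2)(1+|z|^2)$ and $\beta=|B|/\sqrt s\le1$. With $F$ taken in dimension $k$,
$$E_\theta\log|\bP_*(z)|^2=k\log(ks)+k\,\phi_\theta(z),\qquad\phi_\theta=\frac1kE_\theta F(\bga\beta I_k)-\log k.$$
We claim that
$$\max\{-1,\ \log(\theta^2\beta^2)\}\le\phi_\theta\le\log(1+\beta^2(\theta^2+1)).$$
The upper bound follows from the inequalities of Hadamard and Jensen. For the lower bound, subharmonicity allows us to replace $\bga$ by its mean, and we take $t=k$ and $t=0$ in Theorem \ref{exact}.

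By Lemma \ref{rings}(i), on the even circles $101\beta^2\le101\cdot64e^{-10}<1$. Hence $\phi_{10}-\phi_0\le1+\log2<2$ there. On the odd circles $\beta^2\ge1/2$, so $\phi_{10}-\phi_0\ge\log50-\log2>3$. By (\ref{jensen}) the expected sums of $f$ over the zeros of $\bP_*$ differ by at least $Nk$. For suitable $\varepsilon$ and $R$ the two values of $E\bL(f)$ thus differ by at least $Nk/2$. Lemma \ref{two} gives
$$\mathcal R(\mathcal G_p(\kappa))\ge cNk/p\ge c\sqrt{k/p}\ge c\,\kappa^{1/4}p^{-1/2}.\qquad\Box$$

\begin{corollary}
Let $M$ be any $p\times p$ matrix, $\sigma>0$, and $\bZ$ standard. The counting measure $\bnu$ of the ordinary eigenvalues of $M+\sigma\bZ$ satisfies $E\,W(\bnu,E[\bnu])\le Cp^{-1/2}$.
\end{corollary}

\pf The eigenvalues of the pencil $(M+\sigma\bZ)-z(I+\sigma\bZ_0/R)$ are $R$ times those of a pencil in $\mathcal G_p(1)$. The norms in Theorem \ref{var} are invariant under dilations. The proof of the upper bound above, which holds for all $p$, therefore applies to these eigenvalues with the same constant. We let $R\to\infty$ and use bounded convergence. $\Box$

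\section{The optimal rate for independent columns}

When the covariance may be singular, independence of the columns still guarantees consistency. The rate, however, can be much slower than for $p$ independent points.

\begin{theorem}\label{indep}
For all sufficiently large $p$,
$$c\,p^{-1/4}\le\mathcal R(\mathcal I_p)\le\sup_{\mathcal I_p}E\,W(\bnu,h)\le Cp^{-1/4}.$$
The lower bound holds already when $\bG_0=I$ and the only random elements of $\bG_1$ are i.i.d. and lie on its first superdiagonal.
\end{theorem}

\pf {\it Upper bound.} We resample one column at a time, a known device for log-determinants (see e.g. \cite{han}). Let $\boldsymbol\zeta$ have jointly Gaussian real and imaginary parts, with $E|\boldsymbol\zeta|^2=1$. One of the two parts has second moment at least $1/2$, so $Prob(|\boldsymbol\zeta|\le r)\le Cr$. By scaling, $\Var\log|\boldsymbol\zeta|\le C$ for every complex Gaussian variable which is not identically zero.

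For all but finitely many $z$, $\bP(z)$ is a nonzero polynomial in the underlying Gaussian variables, so $\log|\bP(z)|$ is square integrable. Given all the pairs of columns but one, $\bP(z)$ is Gaussian. The Efron--Stein inequality gives $\Var\log|\bP(z)|\le Cp$. Subtracting from (\ref{green}) the same identity for an independent copy of the pencil, we get $E|\bL(\varphi)-E\bL(\varphi)|\le C\sqrt p$ for $\varphi\in\mathcal F_m$. Lemma \ref{multi} applies with $K=C\sqrt p$.

{\it Lower bound.} Let $\lambda=\lambda_0N^2$, where $\lambda_0$ is a large absolute integer, and let $m=N^4+1$. Let $N$ be the largest integer such that $2m+D\le p$; it is of order $p^{1/4}$. For $\theta\in\{0,1\}$ let ${\bf S}$ be the $m\times m$ matrix whose only nonzero elements are
$${\bf S}_{i,i+1}=1+\theta N^{-2}+\bg_i,\qquad1\le i\le N^4,$$
with $\bg_i$ independent and standard. The Mahalanobis distance between the two means is an absolute constant. Let $\bga=b\prod_i{\bf S}_{i,i+1}$ and $\bell=\log|\bga|$, where $b>0$ is chosen so that $E_0\bell=0$. By (\ref{scalar}) the derivative of $E\log|y+\bg|$ lies between $0.4$ and $1$ for $1\le y\le2$. Hence
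\begin{equation}\label{ell}
0.4N^2\le E_1\bell\le N^2,\qquad E_\theta\bell^2\le CN^4.
\end{equation}

Let $X$ be the companion matrix of $(z^m-1)A(z)$, written so that the last column of the adjugate of $zI-X$ is $(1,z,\dots,z^{m+D-1})^T$. Let $y\in\C^{m+D}$ be the coefficient vector of $bz^mB(z)$. We take $\bG_0=I$ and
$$\bG_1=\left[\begin{array}{ccc}X&e_{m+D}\,e_1^T&0\\ e_m\,y^T&{\bf S}&0\\0&0&0\end{array}\right].$$
Since $e_1^T(zI-{\bf S})^{-1}e_m=z^{-m}\prod_i{\bf S}_{i,i+1}$, a Schur complement gives
$$\bP(z)=\pm z^{p-m-D}\big[(z^m-1)A(z)-\bga B(z)\big].$$
If $|\bell|\le\lambda/4$ and $p$ is large, Lemma \ref{rings}(i) shows that the first term is at least twice the second on the even circles, and conversely on the odd ones. Lemma \ref{rings}(ii) then applies with $\ell=\bell$ and an absolute $K$. If $|\bell|>\lambda/4$ we only use $0\le\bL(f)\le\delta(m+D)\le3N\lambda$. In both cases
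$$|\bL(f)-N(\lambda-2\bell)|\le CN(1+\bell^2/\lambda),$$
where $C$ does not depend on $\lambda_0$. By (\ref{ell}),
$$E_0\bL(f)-E_1\bL(f)\ge0.8N^3-CN-CN^3/\lambda_0\ge N^3/2$$
when $\lambda_0$, and then $p$, are large enough. Lemma \ref{two} gives $\mathcal R(\mathcal I_p)\ge cN^3/p\ge cp^{-1/4}$. $\Box$

\section{Bounds in the Hankel case}

We now consider the pencil (\ref{hankel}) with $p\ge2$. By scaling we take $\sigma=1$. Polynomials are identified with their coefficient vectors, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_1$ is the sum of the moduli of the coefficients. Let $\bU=[\ba_{i+j}]\in\C^{p\times(p+1)}$, and write $\bU=S+\bXi$, where $S$ is built from the signal and $\bXi$ from the noise. Up to sign, $\bP(z)$ is the determinant of $\bU$ bordered by the row $(1,z,\dots,z^p)$. Hence $\bP$ almost surely spans the kernel of $\bU$. Let us define the deterministic function
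$$\chi(z)=\max\{|v(z)|:\ \deg v\le p,\ \|Sv\|^2+\|v\|^2\le1\}.$$

\begin{lemma}\label{christ}
For every signal and every $|z|\le2$, the variable
$$\bX(z)=\log|\bP(z)|-\log\|\bP\|-\log\chi(z)$$
satisfies $E|\bX(z)|\le C\log p$.
\end{lemma}

\pf We first bound $\bG(z)^{-1}$. Let $\zeta_1,\dots,\zeta_n$ be the $n$-th roots of unity, rotated so that $|\zeta_l-z|\ge1/n$ for all $l$. Let $f_l=(1,\zeta_l,\dots,\zeta_l^{p-1})^T$. We can write $\ba_k=\sum_l{\bf d}_l\zeta_l^k$, where the ${\bf d}_l$ are independent noncentral circular Gaussian variables of variance $1/n$. Then
$$\bG(z)=\sum_l{\bf c}_lf_lf_l^T,\qquad{\bf c}_l=(\zeta_l-z){\bf d}_l,$$
and each ${\bf c}_l$ has variance at least $n^{-3}$. Let $\partial_l$ denote the derivative with respect to ${\bf c}_l$. If a nonzero polynomial $\Pi$ is affine in ${\bf c}_l$, then $\partial_l\Pi/\Pi$ is either zero or of the form $1/({\bf c}_l-{\bf c})$ with ${\bf c}$ independent of ${\bf c}_l$. Hence $E|\partial_l\Pi/\Pi|\le Cn^{3/2}$.

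This applies to $\Pi=\det\bG(z)$ and to its first derivatives, which are nonzero and affine in each variable. Let ${\bf K}_{lm}=f_l^T\bG(z)^{-1}f_m$. For $l\ne m$,
$${\bf K}_{ll}=\frac{\partial_l\Pi}{\Pi},\qquad{\bf K}_{lm}^2={\bf K}_{ll}{\bf K}_{mm}-\frac{\partial_m\partial_l\Pi}{\partial_l\Pi}\,{\bf K}_{ll}.$$
By the Cauchy--Schwarz inequality $E|{\bf K}_{lm}|\le Cn^{3/2}$ for all $l,m$. Since $\sum_lf_lf_l^H=nI$, we have $\bG(z)^{-1}=n^{-2}\sum_{l,m}\bar f_l{\bf K}_{lm}f_m^H$. Therefore $E\|\bG(z)^{-1}\|\le Cp^{5/2}$.

Now $S\bP=-\bXi\bP$ implies $\bX(z)\le\log(1+\|\bXi\|)$. In the other direction, let $v$ attain the maximum defining $\chi(z)$, and let $\by=\bG(z)^{-1}\bU v$. The matrix $\bU$ maps the polynomial $(x-z)\by(x)$ to $\bG(z)\by$. Hence $v(x)-(x-z)\by(x)$ lies in the kernel of $\bU$ and is a multiple of $\bP$. Its modulus at $x=z$ is $\chi(z)$ and its norm is at most $1+3\|\by\|$. Thus
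$$-\bX(z)\le\log\big[1+3\|\bG(z)^{-1}\|(1+\|\bXi\|)\big].$$
As $E\|\bXi\|\le p+1$, Jensen's inequality completes the proof. $\Box$

\medskip
Taking $v=1$ in the definition of $\chi$ we get $\chi(0)^{-2}\le1+pe^{2\Lambda}$ on $\mathcal H_p(\Lambda)$. Since $J_\bP(0)\le\log\|\bP\|$, Jensen's formula gives
\begin{equation}\label{inside}
\sum_{|\bxi_j|<1}\log\frac1{|\bxi_j|}\le\log\frac{\|\bP\|}{|\bP(0)|}\le\Lambda+\log p+|\bX(0)|.
\end{equation}
Applying this also to the reversed data, we obtain
\begin{equation}\label{near}
E\sum_j\big|\log|\bxi_j|\big|\le2\Lambda+C\log p .
\end{equation}

\begin{theorem}\label{hank}
For all sufficiently large $p$ and all $\Lambda$ with $\log^2p\le\Lambda\le p$,
$$c\,\frac{\sqrt\Lambda}p\le\mathcal R(\mathcal H_p(\Lambda))\le\sup_{\mathcal H_p(\Lambda)}E\,W(\bnu,h)\le C\,\frac{\sqrt\Lambda\,\log p}p .$$
With no restriction on the signal,
$$\frac c{\sqrt p}\le\mathcal R(\mathcal H_p(\infty))\le\sup_{\mathcal H_p(\infty)}E\,W(\bnu,h)\le C\sqrt{\frac{\log p}p}.$$
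\end{theorem}

\pf {\it Upper bounds.} The term $\log\|\bP\|$ does not contribute to (\ref{green}), and $\chi$ is deterministic. Lemma \ref{christ} therefore gives $E|\bL(\varphi)-E\bL(\varphi)|\le C\log p$ for $\varphi\in\mathcal F_m$. The bound for unrestricted signals follows from Lemma \ref{multi}.

For finite $\Lambda$ we take $2^{m_0}$ of order $p$ in Lemma \ref{multi} and set $R=\sqrt\Lambda/\log p\ge1$. Let $d(z)\le|\log|z||$ be the spherical distance from $z$ to the unit circle. At most $CR2^m$ members of $\mathcal F_m$ have a support which meets $\{d\le R2^{-m}\}$. Altogether these contribute at most $CR\log^2p$ to the double sum in Lemma \ref{multi}. For the others we use $E|\bL(\varphi)-E\bL(\varphi)|\le2E\bL(\varphi)$. By (\ref{near}) they contribute at most
$$2E\sum_j\ \sum_{m:\ R2^{-m}<d(\bxi_j)}2^{-m}\le\frac4R\,E\sum_jd(\bxi_j)\le\frac{C\Lambda}R .$$
Both contributions are at most $C\sqrt\Lambda\log p$.

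{\it Lower bounds.} The second lower bound follows from the first with $\Lambda=p$. Let $\lambda$ be a large absolute integer, and let $N$ be the largest integer such that $D=4\lambda N^2\le\Lambda/7$. Then $N$ is of order $\sqrt\Lambda$, and $D\ge c\log^2p$. All limits below are for $p\to\infty$ with $\lambda$ fixed, uniformly in $\Lambda$. Let
$$r=e^{-D},\qquad\tilde A(z)=(z^{p-D}-r)A(z),\qquad\tilde B(z)=rB(z).$$
For $|z|\le e^{-1}$ we have $r/2\le|z^{p-D}-r|\le2r$. The $p$ zeros of $\tilde A$ are simple and lie in the unit disc. Those of its first factor have modulus at least $e^{-1/6}$, and there the derivative of that factor has modulus at least $r$. By Lemma \ref{rings}(iii), $|\tilde A'\tilde B|\ge\frac14e^{-6D}$ at every zero of $\tilde A$. Let us consider the sum of damped exponentials
$$s_k=\sum_{\tilde A(\xi)=0}\frac{\xi^k}{\tilde A'(\xi)\tilde B(\xi)}.$$
Our two signals are obtained by adding to the last sample $s_{n-1}$ the number $\theta=e^{\lambda/8}$ or $\theta=e^{\lambda/4}$. Their Mahalanobis distance depends only on $\lambda$. Both are bounded by $5pe^{6D}\le e^\Lambda$ for large $p$.

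We next find the form of $\bP$. In this step $S$ is built from the $s_k$, and $\theta$ is included in $\bXi$. Let $S_0,\bXi_0$ consist of the first $p$ columns of $S,\bXi$, and let $e(z)=(1,z,\dots,z^{p-1})^T$. The inverse of $S_0$ is given by the classical Bezoutian formula \cite{hr}
$$e(z)^TS_0^{-1}e(x)=\tilde B(z)\frac{\tilde A(x)-\tilde A(z)}{x-z}-\tilde A(z)\frac{\tilde B(x)-\tilde B(z)}{x-z}.$$
Indeed both sides have degree less than $p$ in each variable. At a pair of zeros $\xi,\xi'$ of $\tilde A$, both equal $\tilde A'(\xi)\tilde B(\xi)$ if $\xi=\xi'$, and zero otherwise. From the product formulas, $\|\tilde A-z^p\|_1\to0$ and $\|\tilde B\|_1\le r$. The elements of $S_0^{-1}$ are at most $\|\tilde A\|_1\|\tilde B\|_1$ in modulus. Hence $\|S_0^{-1}\|\le2pr$, which tends to zero faster than any power of $p$.

Let us normalize $\bP$ to be monic. From $\bU\bP=0$ and $S\tilde A=0$ we get
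$$\bP-\tilde A=-S_0^{-1}\by,\qquad\by=(I+\bXi_0S_0^{-1})^{-1}\bXi\tilde A .$$
For a polynomial $v$ of degree at most $p$ and $y=(y_0,\dots,y_{p-1})^T$, let
$$[v,y](z)=\sum_iv_i\sum_{l=0}^{i-1}z^ly_{i-1-l}.$$
This is the pairing of $y$ with the coefficients in $x$ of $(v(x)-v(z))/(x-z)$. The Bezoutian formula gives
\begin{equation}\label{form}
\bP(z)=(1+\bal(z))\tilde A(z)-\bga(z)\tilde B(z),\qquad\bal=[\tilde B,\by],\quad\bga=[\tilde A,\by].
\end{equation}
For any random vector $\by'$, the supremum of $|[v,\by']|$ on $|z|\le1/2$ is at most $2\|v\|_1\|\by'\|$, and its mean is at most $2\|v\|_1\max_iE|\by'_i|$. Now $\|\by-\bXi\tilde A\|\to0$ in probability. Moreover the $i$-th element of $\bXi\tilde A$ differs from $\bep_{p+i}+\theta1_{\{i=p-1\}}$ by a variable whose mean modulus tends to zero uniformly in $i$. It follows that, in probability and uniformly on $|z|\le1/2$,
$$\bal(z)\to0,\qquad\bga(z)-\theta-\sum_{l=0}^{p-1}\bep_{n-1-l}z^l\to0 .$$
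The supremum of the last sum has mean at most $2$. Let $\Omega$ be the event that $|\bal|\le1/2$ and $|\bga-\theta|\le\theta/2$ on $|z|\le1/2$. Then $Prob(\Omega^c)\le8e^{-\lambda/8}+o(1)$.

On $\Omega$, if $\lambda$ is large, Lemma \ref{rings}(i) shows that the first term of (\ref{form}) is at least twice the second on the even circles, and conversely on the odd ones. By Lemma \ref{rings}(ii),
$$|\bL(f)-N(\lambda-2\log\theta)|\le CN\quad\mbox{on }\Omega,$$
where $C$ does not depend on $\lambda$. In any case $\bL(f)$ is at most $\delta$ times the number of eigenvalues in $|z|\le e^{-1}$. Using (\ref{inside}), with $\log(5pe^{6D})$ in place of $\Lambda$, we get
$$E[\bL(f)1_{\Omega^c}]\le\delta\big(6D\,Prob(\Omega^c)+C\log p\big)=12N\lambda\,Prob(\Omega^c)+o(N).$$
Since $\lambda e^{-\lambda/8}$ is bounded, for large $p$ we have $|E_\theta\bL(f)-N(\lambda-2\log\theta)|\le CN$, again with $C$ independent of $\lambda$. The two expectations thus differ by at least $N(\lambda/4-2C)$, which exceeds $N$ for a large absolute $\lambda$. Lemma \ref{two} gives $\mathcal R(\mathcal H_p(\Lambda))\ge cN/p\ge c\sqrt\Lambda/p$. $\Box$

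\rem Let us compare these rates with the smooth estimate of \cite[Section 3]{bar}. With the exact Laplacian in place of the discrete one, it is
$$\hat{\bf h}=\frac1{4\pi}\Delta\hat{\bf u},\qquad\hat{\bf u}(z)=\frac1p\sum_{k=1}^p\Psi\Big(1+\frac{{\bf R}_{kk}^2(z)}{\sigma^2\beta}\Big),$$
where $\Psi$ is the digamma function and ${\bf R}(z)$ is the triangular $QR$ factor of $\bG(z)$. Let us take pure noise and the value $\beta=5n$ used in the experiments of \cite{bar}. We have $0\le\Psi(1+x)-\Psi(1)\le\pi^2x/6$ for $x\ge0$, and $E{\bf R}_{kk}^2(z)\le\sigma^2p(1+|z|^2)$. Let $f_0(z)=(1-|\log|z||)_+$. As in (\ref{jensen}), $\int f_0\,d\hat{\bf h}$ is half the second difference of the means of $\hat{\bf u}$ on the circles of radii $e^{-1},1,e$. Hence
$$E\int f_0\,d\hat{\bf h}\le\frac{\pi^2}{120}(2+e^2+e^{-2})<0.8,$$
while $\int f_0\,dh\to1$ by (\ref{near}). Thus $E\,W(\hat{\bf h},h)$ stays bounded away from zero. This does not bear on the use of $\hat{\bf h}$ for locating peaks, which is its purpose in \cite{bar}. As an estimate of the measure $h$, however, it can be improved from an error of order one to the upper bounds of Theorem \ref{hank}, and no estimate can go below the lower bounds.

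\begin{thebibliography}{99}

\bibitem{akt} M. Ajtai, J. Koml\'os, G. Tusn\'ady, On optimal matchings, Combinatorica 4 (1984) 259--264.

\bibitem{bar} P. Barone, On the condensed density of the generalized eigenvalues of pencils of Gaussian random matrices and applications, arXiv:0801.3352.

\bibitem{bar08} P. Barone, A new transform for solving the noisy complex exponentials approximation problem, J. Approx. Theory 155 (2008) 1--27.

\bibitem{barker} P. Barone, Kernel density estimation via diffusion and the complex exponentials approximation problem, arXiv:1206.0963.

\bibitem{blm} S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

\bibitem{fg} N. Fournier, A. Guillin, On the rate of convergence in Wasserstein distance of the empirical measure, Probab. Theory Related Fields 162 (2015) 707--738.

\bibitem{fy} Y. V. Fyodorov, Kac-Rice inspired approach to non-Hermitian random matrices, arXiv:2506.21058.

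\bibitem{gg} J. Grela, T. Guhr, Exact spectral densities of complex noise-plus-structure random matrices, arXiv:1605.01159.

\bibitem{ham} J. M. Hammersley, The zeros of a random polynomial, Proc. Third Berkeley Symp. Math. Statist. Probab., vol. 2 (1956) 89--111.

\bibitem{han} Y. Han, The circular law for non-Hermitian random band matrices: optimal bandwidth, periodic profile and discrete law, arXiv:2609.01295.

\bibitem{hr} G. Heinig, K. Rost, Algebraic Methods for Toeplitz-like Matrices and Operators, Birkh\"auser, 1984.

\bibitem{jal} J. Jalowy, The Wasserstein distance to the circular law, arXiv:2111.03595.

\bibitem{lr} R. Lachi\`eze-Rey, From smooth to discontinuous kernels: a variance transfer principle for hyperuniform processes, arXiv:2606.22940.

\bibitem{per} Perimeter law for eigenvalues of complex i.i.d. matrices, preprint, arXiv:2612.33225.

\bibitem{tsy} A. B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.

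\bibitem{vz} M. Vogel, O. Zeitouni, Deterministic equivalence for noisy perturbations, arXiv:2001.09024.

\bibitem{zh} P. Zhong, Brown measure of the sum of an elliptic operator and a free random variable in a finite von Neumann algebra, arXiv:2108.09844.

\end{thebibliography}

\end{document}
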